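\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\def\paradot#1{\medskip\noindent{\bf #1.}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\medskip}
\def\g{\gamma}\def\G{\Gamma}\def\eps{\varepsilon}
\def\E{{\bf E}}\def\P{{\bf P}}\def\Z{\mathbb Z}\def\cL{{\cal L}}

\begin{document}
\title{\bf General Discounting versus Average Optimality\\ in Reversible Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An agent maximizes $\sum_k\g_kr_k$ in a world where every move can be undone. We ask whether its average reward tends to the best value available. The world is an undirected, possibly infinite graph with noisy rewards at the vertices and an arbitrary prior. We characterize all monotone summable discounts for which the answer is always yes. An unbounded horizon is far from sufficient. For regular discounts, the conditions are that $\g_k$ halves within $O(k)$ cycles and that $\sum_k\g_{2k}/\G_k=\infty$, where $\G_k=\sum_{i\ge k}\g_i$. The critical horizon at age $k$ is $k/\log_2\ln k$. If it is shortened by any constant factor, even a fully informed agent can be made to walk away from a reward of 1 forever, in exchange for arbitrarily small rewards. For power discounts we find the exact growth rate of the worst-case regret in known worlds with a best vertex. For $\g_k=1/k^2$ it is $m^{0.599\ldots}$ after $m$ cycles.
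\end{abstract}
\tableofcontents

\section{Introduction}

An agent that receives reward $r_k\in[0,1]$ in cycle $k$ may be judged by its average value or by its future discounted value,
\[
 U_{1m}:=\frac1m\sum_{i=1}^m r_i,\qquad
 V_{k\g}:=\frac1{\G_k}\sum_{i\ge k}\g_ir_i,\qquad \G_k:=\sum_{i\ge k}\g_i .
\]
Hutter \cite{Hut06} proved that for monotone $\g$ their limits agree whenever both exist, and determined when one limit forces the other to exist. He recommended $\g_k=1/k^2$, for which the horizon grows with the agent's age.

These results evaluate one given reward sequence in two ways. But a discount also determines which rewards the agent goes after. So we ask: {\em for which discounts does the agent that maximizes $V$ also maximize $U$?}

No discount succeeds if mistakes are irreversible, since the agent will accept $\frac12$ forever rather than wait sufficiently long for 1 forever. We therefore consider worlds in which it can always stand still and always retrace its steps. One might expect any horizon tending to infinity to suffice there, because every treasure eventually comes within the horizon. This overlooks that the agent moves. At age $k$ it may be $k$ steps from home, and small increments of reward may keep it walking.

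In finite Markov decision processes (MDPs), optimal policies for a geometric discount close to 1 are average-optimal \cite{Bla62,Boo23}. For infinite state spaces, optimal values have been compared along families of increasingly patient problems \cite{LS92,Ren13}. Our question concerns the single infinite life of one agent.

Three works on general environments are closest. Hutter \cite{Hut02} showed that Bayes-optimal policies are self-optimizing whenever the environment class admits self-optimizing policies, as finite ergodic MDPs do if $\g_{k+1}/\g_k\to1$. Without such an assumption they can fail \cite{Ors13}. The discounted benchmark there is the best value {\em from the agent's current position}, which does not penalize walking away. Leike, Lattimore, Orseau and Hutter \cite{LLOH16} pass from that benchmark to sublinear regret. They assume an effective horizon $o(k)$, and that the optimal future value becomes independent of past behavior. Under their horizon condition, the second assumption already fails on a line with a single rewarding vertex. Ryabko and Hutter \cite{RH08} construct average-optimal policies for countable classes in which recovery from $k$ bad actions costs $o(k)$. They point out that a chain of bandit arms traversed one step at a time violates this condition. Our worlds are of this kind, and our conditions are necessary as well as sufficient.

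\paradot{Contents and main results}
Section \ref{secEx} defines reversible worlds and {\em lures}, and Section \ref{secDev} gives two inequalities satisfied by optimal agents. Section \ref{secV} proves a dichotomy (Theorem \ref{thV}). Either the expected discounted value tends to the optimum in every reversible world, or it stays arbitrarily close to zero in some known world on the line whose optimum is 1. Section \ref{secTest} decides between these cases by an explicit recursion for every monotone $\g$, and by the series $\sum\g_{2k}/\G_k$ for regular $\g$ (Theorem \ref{thTest}). Our main result characterizes the discounts whose optimal agents are almost surely average-optimal (Section \ref{secU}, Theorem \ref{thU}). The condition is the same for known and for unknown worlds. Section \ref{secR} shows that all these discounts can incur polynomial regret, and finds the exact exponent for power discounts (Theorem \ref{thR}).

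\section{Example Discounts and Worlds}\label{secEx}

\paradot{Notation}
Throughout, $\g_1\ge\g_2\ge\dots>0$ and $\G_1<\infty$. We write $\delta_k:=\g_k-\g_{k+1}$ and $x_+:=\max\{x,0\}$. The quasi-horizon of \cite{Hut06} is $h_k:=\G_k/\g_k$. We call $\g$ {\em regular} if, for some constant $A$,
\begin{equation}\label{reg}
 h_l\le Ah_k\qquad\mbox{whenever } k\le l\le2k .
\end{equation}
We say that $\g$ has {\em at most linear half-life} if, for some integer $C\geq2$,
\begin{equation}\label{half}
 \g_{Ck}\le\tfrac12\g_k\qquad\mbox{for all }k.
\end{equation}

\begin{definition}[Reversible world]
A reversible world consists of a connected, locally finite, undirected graph with origin $x_0$, and a prior on landscapes. A landscape assigns to each vertex $x$ a distribution of percepts (observation and reward in $[0,1]$), with mean reward $\rho(x)$. It is drawn once from the prior and is hidden from the agent. In cycle $k$ the agent uses its past percepts to choose a vertex $x_k$ equal or adjacent to $x_{k-1}$, and receives a fresh draw from the distribution at $x_k$. The world is {\em known} if the landscape is fixed and $r_k=\rho(x_k)$.
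\end{definition}

Finite complete graphs give bandits with arbitrarily correlated arms. An unknown maze with an undo action is also covered, by taking the tree of action strings as the graph.

Expectations include the prior. A policy is {\em $\g$-optimal} if it maximizes $\E V_{1\g}$. Such policies exist by compactness when there are countably many percepts, in particular in known worlds. Put $\rho^*:=\sup_x\rho(x)$. Given the landscape, the $r_k-\rho(x_k)$ are bounded martingale differences, so every policy satisfies
\begin{equation}\label{upper}
 \limsup_m U_{1m}\le\rho^*\qquad\mbox{almost surely (a.s.).}
\end{equation}
An informed agent can attain $U_{1m}\to\rho^*$ by staying ever longer at ever better vertices.

\begin{definition}[Average-optimal discount]
$\g$ is average-optimal if $U_{1m}\to\rho^*$ a.s.\ for every $\g$-optimal policy in every reversible world.
\end{definition}

The convergence then holds a.s.\ in each landscape of positive prior probability. The main obstacle to it is the following.

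\begin{definition}[Lure]
Let $\eps_1,\eps_2,\ldots\ge0$ have sum $\eta\le1$. Put $q_n:=\eps_1+\dots+\eps_n$, with $q_n:=0$ for $n\le0$. We call $\eps$ a lure of height $\eta$ if, for all large $k$,
\begin{equation}\label{lure}
 \Lambda_k:=\sum_{i\ge k}\g_i\,(q_i-q_{2k-1-i})
 \;=\;\sum_{j\ge1}\eps_j\,\G_{k+|k-j|}\;\ge\;\G_{2k}.
\end{equation}
The discount is {\em lurable} if it has a lure of height less than $1$.
\end{definition}

The two sums agree because $\eps_j$ occurs in $q_i-q_{2k-1-i}$ exactly when $i\ge k+|k-j|$. On a road that pays $q_n$ at distance $n$, the quantity $\Lambda_k$ is the loss from turning back in cycle $k$. The term $\G_{2k}$ bounds the gain from a treasure behind the origin.

\begin{lemma}[Lures work]\label{lemLure}
For every lure there is a known world on $\Z$ with a vertex of reward $1$ in which every $\g$-optimal policy receives $r_k=q_k$ for all $k$.
\end{lemma}

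\paradot{Proof}
Let (\ref{lure}) hold for $k\ge K\ge1$ and put $D:=2K+1$. Take $x_0=0$, $\rho(n):=q_n$ for $n>-D$, and $\rho(n):=1$ for $n\le-D$. A path that avoids $-D$ has $r_i\le q_i$ for all $i$, and the straight path $x_i=i$ achieves equality. So it suffices to exclude paths that visit $-D$.

Let $t$ be the time of the first such visit, and $s\le t-D$ that of the last earlier visit to $0$. Put $k:=\max\{K,\lceil(s+1)/2\rceil\}$, so that $s\le2k-1$ and $2k<t$. For $i\le s$ we have $x_i\le\min\{i,s-i\}$, and for $s<i<t$ the reward is zero. Hence $r_i\le\min\{q_i,q_{2k-1-i}\}$ for all $i<t$. The straight path is therefore better by at least $\Lambda_k-\G_t\ge\G_{2k}-\G_t>0$.
\qed

\paradot{Example discounts}
The discounts in the table are specified for large $k$. All satisfy (\ref{reg}) and (\ref{half}). The last column follows from Theorem \ref{thU}.
\[
\begin{array}{l||c|c|c|c}
 \mbox{Discount}&\g_k&h_k\asymp&\g_{2k}/\G_k\asymp&\mbox{average-optimal}\\ \hline\hline
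 \mbox{geometric}&\beta^k,\ \beta<1&1&\beta^k&\mbox{no}\\
 \mbox{stretched}&e^{-\sqrt k}&\sqrt k&k^{-1/2}e^{-(\sqrt2-1)\sqrt k}&\mbox{no}\\
 \mbox{log-normal}&k^{-\ln k}&k/\ln k&k^{-1-\ln4}\ln k&\mbox{no}\\
 \mbox{critical}&k^{-c\log_2\ln k}&k/\ln\ln k&\frac{\ln\ln k}{k\ln^ck}&\mbox{iff }c\le1\\
 \mbox{power}&k^{-p},\ p>1&k&1/k&\mbox{yes}\\
 \mbox{near-harmonic}&1/(k\ln^2k)&k\ln k&1/(k\ln k)&\mbox{yes}
\end{array}
\]

\begin{example}[Critical horizon]\rm
Let $\g_k=k^{-c\log_2\ln k}$ with $c>0$. The local exponent $s(k):=-d\ln\g_k/d\ln k=c(\ln\ln k+1)/\ln2$ is slowly varying and tends to infinity. Hence
\[
 h_k\sim\frac k{s(k)}\sim\frac{k}{c\log_2\ln k},\qquad
 \frac{\g_{2k}}{\g_k}\sim(e\ln k)^{-c}.
\]
The series $\sum\g_{2k}/\G_k$ diverges exactly for $c\le1$. Thus a constant factor in the horizon separates success from failure.
\end{example}

\section{Waiting and Turning Back}\label{secDev}

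Fix a $\g$-optimal policy in a reversible world. Let $\E_k$ denote expectation given the percepts before cycle $k$, which determine $x_k$. Put $\mu_k:=\E r_k=\E\rho(x_k)$ and $v_k:=\E V_{k\g}$. We do not need to know how the policy explores. It suffices that it cannot gain by pausing, or by going home and starting again.

\begin{lemma}[Waiting]\label{lemWait}
For all $k,L\ge1$,
\begin{equation}\label{wait}
 \sum_{i\ge k}(\g_i-\g_{i+L})\,\E_kr_i\;\ge\;(\G_k-\G_{k+L})\,\E_kr_k\qquad\mbox{a.s.}
\end{equation}
Further, $e_k:=v_{k+1}-v_k\ge0$ and $\mu_k=v_{k+1}-h_ke_k$.
\end{lemma}

\paradot{Proof}
The agent may spend cycles $k,\dots,k+L-1$ at $x_k$, discard these percepts, and then resume its policy with delay $L$. Its conditional expected discounted reward from cycle $k$ on is then
\[
 (\G_k-\G_{k+L})\E_kr_k+\sum_{i\ge k}\g_{i+L}\E_kr_i .
\]
If (\ref{wait}) failed with positive probability, doing this on the event of failure would improve the policy.

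Taking expectations and $L\to\infty$ gives $v_k\ge\mu_k$. The identity $\G_kv_k=\g_k\mu_k+\G_{k+1}v_{k+1}$ yields both $\G_{k+1}e_k=\g_k(v_k-\mu_k)\ge0$ and the formula for $\mu_k$.
\qed

\begin{lemma}[Turning back]\label{lemBack}
For every $0\le c<\E\rho^*$ there is a $D$ such that, for all $k$,
\[
 \G_kv_k\;\ge\;\sum_{j=1}^{k-1}\g_{2k-1-j}\,\mu_j+c\,\G_{2k+D}.
\]
\end{lemma}

\paradot{Proof}
Choose a finite vertex set $S$ with $\E\max_{x\in S}\rho(x)>c$. Consider the routine that starts at $x_0$, samples each vertex of $S$ a fixed number of times, and then settles at the empirically best one. With enough samples, there is a $D$ such that its expected reward is at least $c$ from its $D$th cycle on.

Now follow the optimal policy before cycle $k$. Visit $x_j$ in cycle $2k-1-j$ for $j=k-1,\dots,0$, which has expected reward $\mu_j$ if $j\geq1$. Then forget all percepts and run the routine. This cannot beat the optimal policy.
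\qed

\section{Discounted Value of the Optimal Agent}\label{secV}

\begin{theorem}[All or nothing]\label{thV}\hfill
\begin{itemize}
\item[(i)] If $\g$ is not lurable, then $\E V_{k\g}\uparrow\E\rho^*$ for every $\g$-optimal policy in every reversible world.
\item[(ii)] If $\g$ is lurable, it has lures of arbitrarily small height. For every $\eta>0$ there is then a known world on $\Z$ with $\rho^*=1$ in which every $\g$-optimal policy has $r_k\le\eta$ for all $k$.
\end{itemize}
\end{theorem}

The idea is to extract a lure from any agent that falls short. Its way home is unattractive for two reasons: values were lower in the past, and it has crossed stretches of low reward. By Lemma \ref{lemWait}, both effects are controlled by the summable increments $e_j$. We replace a dip in cycle $j$ by a permanent increase of reward a quarter of a horizon later.

\paradot{Proof}
By Lemma \ref{lemWait}, $v_k$ increases to some $v\le\E\rho^*$. We show that if $v<\E\rho^*$ in some world, then $\g$ has lures of arbitrarily small height. This proves (i). It also proves (ii), since Lemma \ref{lemLure} turns a lure of height below 1 into such a world, and turns the resulting small lures into the worlds claimed.

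Let $v<c<\E\rho^*$, take $D$ from Lemma \ref{lemBack}, fix $J,L\geq1$, and let $k\ge J+L$. We have $\G_k=\sum_{j=J}^{k-1}\g_{2k-1-j}+\G_{2k-J}$. Dropping the terms $j<J$ in Lemma \ref{lemBack} therefore gives
\[
 \sum_{j=J}^{k-1}\g_{2k-1-j}(v_k-\mu_j)\;\ge\;c\G_{2k+D}-v\G_{2k-J}
 \;\ge\;(c-v)\G_{2k}-(J+D)\g_{2k-J}.
\]
Insert $v_k-\mu_j=h_je_j+e_{j+1}+\dots+e_{k-1}$ and exchange sums:
\begin{equation}\label{three}
 (c-v)\G_{2k}\;\le\;\sum_{j=J}^{k-1}e_j\G_{2k-j}
 +\sum_{j=J}^{k-1}e_jh_j\g_{2k-1-j}+(J+D)\g_{2k-J}.
\end{equation}
The first sum has the form required in (\ref{lure}). For the second, put $j':=j+\lceil h_j/4\rceil$. We claim that
\[
 h_j\g_{2k-1-j}\le4\,\G_{k+|k-j'|}\qquad(j<k).
\]
If $j'\le k$, the first $j'-j$ terms of $\G_{2k-j'}$ are each at least $\g_{2k-1-j}$, which gives the claim. If $j'>k$, then $j'-j\ge2$, so $h_j>4$ and $j'-j\le h_j/2$. In this case
\[
 \G_{j'}\ge\G_j-\tfrac12h_j\g_j=\tfrac12h_j\g_j\ge\tfrac12h_j\g_{2k-1-j}.
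\]
For the last term of (\ref{three}), monotonicity gives $\g_{2k-J}\le\G_{2k-(J+L)}/L$.

For each $j\ge J$, place mass $e_j$ at $j$ and mass $4e_j$ at $j'$. Add mass $(J+D)/L$ at $J+L$, and divide all masses by $c-v$. By (\ref{three}), the resulting sequence satisfies (\ref{lure}) for $k\ge J+L$. Its sum is
\[
 \frac{5(v-v_J)+(J+D)/L}{c-v},
\]
which becomes arbitrarily small when first $J$ and then $L$ is chosen large.
\qed

\section{Which Discounts Can Be Lured}\label{secTest}

We now give explicit tests. Only the last one needs regularity.

\begin{theorem}[Tests for lures]\label{thTest}\hfill
\begin{itemize}
\item[(i)] Given $K\ge1$, put $\bar q_k:=0$ for $k<K$, and
\[
 \bar q_k:=\max\Big\{\bar q_{k-1},\ \frac1{\G_k}\Big(\G_{2k}+\sum_{j=1}^{k-1}\g_{2k-1-j}\,\bar q_j\Big)\Big\}\qquad(k\ge K).
\]
Then $\g$ is lurable if and only if $\lim_k\bar q_k<1$ for some $K$.
\item[(ii)] If $\limsup_k\G_{2k}/\G_k>0$, then $\g$ is not lurable.
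\item[(iii)] If $\sum_k\g_{2k}/\G_k<\infty$, then $\g$ is lurable.
\item[(iv)] If $\sum_k\g_{2k}/\G_k=\infty$ and $\g$ is regular, then $\g$ is not lurable.
\end{itemize}
\end{theorem}

The series has a simple meaning. At age $k$ the treasure is worth $\G_{2k}/\G_k$. A reward increment of this size keeps the agent walking for about $h_k$ cycles, after which a new one is needed. Since rewards are bounded, the increments must be summable.

\paradot{Proof}
$(i)$ The sequence $\bar q$ is nondecreasing, so $\sum_{i\ge k}\g_i\bar q_i\ge\G_k\bar q_k$. The recursion then shows that its increments satisfy (\ref{lure}) for $k\ge K$. This proves the ``if'' part.

Conversely, Theorem \ref{thV} provides a lure $\eps$ of height $\eta<1/9$, valid for $k\ge K$. Put $k_0:=1$, and let $k_{n+1}$ be the first $k>k_n$ with $\G_{2k-k_n}<\frac12\G_{k_n}$. Convexity of $\G$ gives $\G_{k_{n+1}}\le\frac34\G_{k_n}$. Form $\eps'$ from $\eps$ by adding mass $2\eps_j\G_j/\G_{k_n}$ at $k_n$, for every pair $(j,n)$ with $k_n\le j$. The added mass is at most $8\eta$.

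If $k_n\le k<k_{n+1}$ and $j>k$, the mass added for $(j,n)$, multiplied by $\G_{2k-k_n}$, is at least $\eps_j\G_j$. So the partial sums $q'$ of $\eps'$ satisfy
\[
 \G_kq'_k-\sum_{j=1}^{k-1}\g_{2k-1-j}q'_j=\sum_{j\le k}\eps'_j\G_{2k-j}
 \ge\sum_j\eps_j\G_{k+|k-j|}\ge\G_{2k}\qquad(k\ge K).
\]
Induction gives $\bar q_k\le q'_k\le9\eta<1$.

$(ii)$ A lure of height $\eta$ forces $\G_{2k}\le\eta\G_k$ for large $k$. By Theorem \ref{thV}, a lurable discount allows arbitrarily small $\eta$.

$(iii)$ Take $\eps_j:=2\g_{2j}/\G_j$ for $j\ge K$ and zero otherwise, with $K$ so large that the sum is below 1. Then $\Lambda_k\ge\sum_{j\ge k}2\g_{2j}\ge\G_{2k}$ for $k\ge K$.

$(iv)$ For $k\ge2$ put $\lambda_k:=1/\G_k-1/\G_{k-1}=1/(h_{k-1}\G_k)$. We show that
\begin{equation}\label{dual}
 \sum_{k\ge2}\lambda_k\big(\G_{k+|k-j|}-\G_{2k}\big)_+\le1+9A\qquad\mbox{for every }j .
\end{equation}
With $t_k:=\sum_{i<k}1/h_i$ we have $\lambda_k\G_k=t_k-t_{k-1}$, and $\G_l/\G_k\le e^{-(t_l-t_k)}$ for $l\ge k$.

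The terms $k\le j$ contribute at most $\G_j\sum_{k=2}^j\lambda_k\le1$.

For $j<k\le2j$, regularity gives
\[
 t_{2k-j}-t_k=\sum_{i=j}^{k-1}\frac1{h_{i+k-j}}\ge\frac{t_k-t_j}A .
\]
These terms therefore contribute at most $\sum_{k>j}(t_k-t_{k-1})e^{-(t_k-t_j)/A}\le A$.

For $k>2j$ put $n:=\lceil k/4\rceil$. There are at least $k/4$ indices from $k+n$ to $2k-j$. By monotonicity, regularity and $e^{-x}\le1/x$,
\[
 \g_{2k-j}\le\frac4k\G_{k+n}\le\frac4k\G_k\,e^{-k/(4Ah_{k-1})}\le\frac{16A}{k^2\lambda_k}.
\]
Since $\G_{2k-j}-\G_{2k}\le j\g_{2k-j}$, these terms contribute at most $\sum_{k>2j}16Aj/k^2\le8A$. This proves (\ref{dual}).

Suppose there is a lure of height $\eta<1$. Then $(1-\eta)\G_{2k}\le\sum_j\eps_j(\G_{k+|k-j|}-\G_{2k})$ for large $k$. Multiplying by $\lambda_k$, summing, and using (\ref{dual}), we get
\[
 \infty>\sum_{k\ge2}\lambda_k\G_{2k}\ge\sum_{k\ge2}\lambda_k\sum_{i\ge k}\g_{2i}
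 =\sum_{i\ge2}\g_{2i}\Big(\frac1{\G_i}-\frac1{\G_1}\Big).
\]
This contradicts the divergence of the series.
\qed

\section{Discounted Implies Average Optimality}\label{secU}

\begin{theorem}[Average-optimal discounts]\label{thU}
The following are equivalent.
\begin{itemize}
\item[(i)] $\g$ is average-optimal.
\item[(ii)] $U_{1m}\to\rho^*$ for every $\g$-optimal policy in every known world on $\Z$.
\item[(iii)] $\g$ is not lurable and has at most linear half-life.
\end{itemize}
In particular, a regular $\g$ is average-optimal if and only if it satisfies (\ref{half}) and $\sum_k\g_{2k}/\G_k=\infty$.
\end{theorem}

For arbitrary reward sequences, convergence of $V$ implies convergence of $U$ exactly when $h_k=O(k)$ \cite[Thm.\,17, Prop.\,18]{Hut06}. That condition implies (\ref{half}), because $\g_{Ck}>\frac12\g_k$ gives $h_k\geq\frac12(C-1)k$. The near-harmonic discount shows that (\ref{half}) is strictly weaker.

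Optimal agents need less because they choose when to travel. Under (\ref{half}), postponing a costly journey by $O(k)$ cycles halves its cost. So a journey with a small gain is postponed until its length is a small fraction of the agent's age.

\paradot{Proof}
$(i)\Rightarrow(ii)$ is trivial. $(ii)\Rightarrow(iii)$ follows from Lemma \ref{lemLure} and Proposition \ref{propHalf} below. Given the equivalence, the last sentence follows from Theorem \ref{thTest}. It remains to prove $(iii)\Rightarrow(i)$. We may assume $C=2^d$ in (\ref{half}). Put
\[
 a_k:=\E_k[\rho^*-\rho(x_k)]\in[0,1],\qquad\alpha_k:=\min_{j\le k}\E a_j .
\]
Theorem \ref{thV} implies $\sup_j\mu_j=\E\rho^*$, so $\alpha_k\downarrow0$.

{\em Step 1: one supermartingale for each time scale.} For $n\ge0$ put $N:=2^n$ and $L:=4CN$, and define
\[
 g_i:=\g_i-\g_{i+L},\qquad G_k:=\sum_{i\ge k}g_i=\G_k-\G_{k+L},\qquad
 Y^n_k:=\frac1{G_k}\sum_{i\ge k}g_i\E_ka_i .
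\]
By (\ref{wait}), $0\le Y_k^n\le a_k$. From $G_kY^n_k=g_ka_k+G_{k+1}\E_kY^n_{k+1}$ we obtain
\[
 Y^n_k-\E_kY^n_{k+1}=\frac{g_k}{G_{k+1}}(a_k-Y^n_k)\ge0 .
\]
Thus $Y^n$ is a supermartingale, and $\E Y^n_k\le\alpha_k$. For $k<4N$, (\ref{half}) gives $g_k\ge\g_k/2$, while $G_{k+1}\le L\g_k$. Therefore
\begin{equation}\label{bn}
 b_n:=\frac1N\sum_{k=N}^{4N-1}\E(a_k-Y^n_k)\;\le\;8C\,(\alpha_N-\E Y^n_{4N}).
\end{equation}

{\em Step 2: $\sum_nb_n<\infty$.} Let $T$ be an auxiliary random index with $\P(T=i)=g_i/G_{4N}$ for $i\ge4N$. Then $\E Y^n_{4N}\ge\E\alpha_T$. For $l\ge4N$,
\[
 \P(T\ge l)=G_l/G_{4N}\le\g_l/\g_{8CN}.
\]
By (\ref{half}), it follows that $\P(T>2^{n+s})\le\pi_s:=\min\{1,2^{-\lfloor(s-3-d)/d\rfloor}\}$ for all $s\ge0$. The sequence $\pi_s$ is summable and independent of $n$. Since $\alpha$ is nonincreasing,
\[
 \alpha_N-\E\alpha_T\le\sum_{s\ge0}\pi_s\,(\alpha_{2^{n+s}}-\alpha_{2^{n+s+1}}).
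\]
Summing (\ref{bn}) over $n$ now gives $\sum_nb_n\le8C\sum_s\pi_s<\infty$.

{\em Step 3: joining the scales.} Put $k_0:=1$. By the definition of $b_n$, we can choose a deterministic $k_{n+1}\in[2^{n+1},2^{n+2})$ with $\E(a_{k_{n+1}}-Y^n_{k_{n+1}})\le b_n$. Define $Z_k:=Y^n_k$ for $k_n\le k<k_{n+1}$. Since $Y^{n+1}\le a$,
\[
 \E_kZ_{k+1}\le Z_k+\beta_k,
\]
where $\beta_k:=\E_k(a_{k+1}-Y^n_{k+1})\geq0$ if $k+1=k_{n+1}$ for some $n$, and $\beta_k:=0$ otherwise. As $\sum_k\E\beta_k<\infty$, the supermartingale $Z_k-\sum_{j<k}\beta_j$ is bounded in $L^1$. So $Z_k$ converges a.s. Its limit is zero because $Z_k\geq0$ and $\E Z_k\le\alpha_k$.

Further, $a_k\ge Z_k$ and $\sum_k\E(a_k-Z_k)/k\le\sum_nb_n<\infty$. Kronecker's lemma now yields $\frac1m\sum_{k\le m}a_k\to0$ a.s. Finally, write
\[
 r_k=(r_k-\E_kr_k)+\E_k\rho^*-a_k .
\]
The first term is a bounded martingale difference, and the second is a bounded martingale. So $U_{1m}$ converges a.s.\ to a limit with mean $\E\rho^*$. By (\ref{upper}), this limit equals $\rho^*$ a.s.
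\qed

The half-life condition does not follow from the absence of lures. For instance, spread weight $2^{-n}$ evenly over $[n!,(n+1)!)$. This discount violates (\ref{half}), but is not lurable by Theorem \ref{thTest}(ii). The next proposition shows that every violation of (\ref{half}) can be exploited.

\begin{proposition}[Long half-life prevents average optimality]\label{propHalf}
If (\ref{half}) fails for every $C$, there is a known world on $\Z$ with $\rho^*=1$ in which every $\g$-optimal policy has $\liminf_mU_{1m}\le\frac23$.
\end{proposition}

We build ever better oases separated by deserts. While the discount is nearly flat, postponing a crossing saves almost nothing, so the agent crosses early.

\paradot{Proof}
For each $C$ there are arbitrarily large $k$ with $\g_{Ck}>\frac12\g_k$. Indeed, a witness for a larger $C$ is also a witness for $C$, and no fixed $k$ works for all $C$. Taking $C$ to be a high power of $M$ shows that, for every integer $M\geq2$ and every $\theta<1$, there are arbitrarily large $y$ with $\g_{My}\ge\theta\g_y$.

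Put $y_0:=0$. For $n\ge1$ write $\Delta:=2^{-n}$ and $M:=2+2/\Delta$, and choose $y=y_n$ with
\[
 \g_{My}\ge(1-\Delta/4)\g_y,\qquad z:=y-y_{n-1}-1\ge(1-\Delta/4)y .
\]
Set $x_0=0$, $\rho(\pm y_n):=1-2^{-n}$, and $\rho:=0$ elsewhere. Consider an optimal path. Replacing $x_k$ by $|x_k|$, we may assume that it is nonnegative.

Fix $n$. Let $T\le\infty$ be the time of the first visit to $y$, and $c:=\rho(y_{n-1})$. Before $T$ all rewards are at most $c$. If $T$ is finite, the last $z$ of them are zero.

Suppose $T\ge3y$. Modify the path from cycle $y$ on by walking straight to $y$ and waiting there until cycle $T$. The new path receives $c+\Delta$ throughout $[2y,T)$. With $\G_\infty:=0$, its gain is at least
\[
 \Delta(\G_{2y}-\G_T)+c(\G_{T-z}-\G_T)-c(\G_y-\G_{2y}).
\]
If $T\le My$, this is at least
\[
 \Delta y\g_{My}-(y\g_y-z\g_{My})\ge y\g_y(\tfrac78\Delta-\tfrac12\Delta)>0 .
\]
If $T>My$, it is at least $\Delta(M-2)y\g_{My}-y\g_y=y(2\g_{My}-\g_y)>0$. Both cases contradict optimality. Hence $T<3y$, and $U_{1,3y}\le1-z/(3y)\le\frac23+\frac1{12}\Delta$.
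\qed

\section{Regret}\label{secR}

We now consider the speed of convergence in known worlds where $\rho^*$ is attained. The regret is $R_m:=m(\rho^*-U_{1m})$. Walking straight to a best vertex keeps it bounded, but $\g$-optimal agents can do much worse.

For $F:\Z\to\mathbb R$ with bounded increments $\nabla F(n):=F(n+1)-F(n)$, define
\begin{align}
 \cL F(k)&:=\sum_{i\ge0}\g_{k+i}\,[\nabla F(k+i)-\nabla F(k-1-i)]\label{L1}\\
 &\phantom{:}=\sum_{i\ge0}\delta_{k+i}\,[F(k+i+1)+F(k-i-1)-2F(k)].\label{L2}
\end{align}
The second form follows from $\g_n=\sum_{l\ge n}\delta_l$.

\begin{lemma}[Lures of height one]\label{lemOne}
Let $f(x)=(x+b)_+^\sigma$ with $0<\sigma<1$ and an integer $b\ge0$. If $\cL f(k)\le0$ for all large $k$, there is a known world on $\Z$ with a best vertex in which every $\g$-optimal policy has $R_m\sim m^\sigma/f(1)$.
\end{lemma}

\paradot{Proof}
The sequence $q_n:=1-\nabla f(n)/f(1)$, $n\ge1$, is nonnegative and increases to 1. For this sequence,
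\[
 f(1)(\Lambda_k-\G_{2k})=f(1)\g_{2k-1}+\sum_{j=1}^{k-1}\g_{2k-1-j}\nabla f(j)-\sum_{i\ge k}\g_i\nabla f(i)\;\ge\;-\cL f(k),
\]
because $\sum_{j\le0}\g_{2k-1-j}\nabla f(j)\le\g_{2k-1}f(1)$. So $q$ defines a lure. Lemma \ref{lemLure} gives a world with $R_m=f(m+1)/f(1)-1$.
\qed

\begin{proposition}[Polynomial regret is unavoidable]\label{propPoly}
For every average-optimal $\g$ there are $\sigma>0$ and a known world on $\Z$ with a best vertex in which every $\g$-optimal policy has $R_m\sim m^\sigma$.
\end{proposition}

\paradot{Proof}
Take $f(x)=x_+^\sigma$. By concavity, the terms $i<k$ of (\ref{L2}) are nonpositive. The others sum to $\g_{2k}(\E X^\sigma-2k^\sigma)$, where $\P(X=n+1)=\delta_n/\g_{2k}$ for $n\ge2k$. By Theorem \ref{thU}, (\ref{half}) holds, so $\P(X>2kC^l)\le2^{-l}$ for $l\geq0$. Hence
\[
 \E X^\sigma\le(2k)^\sigma\sum_{l\ge1}2^{-l}C^{l\sigma}.
\]
For small $\sigma$ this is at most $2k^\sigma$ for all $k$, and Lemma \ref{lemOne} applies.
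\qed

\begin{theorem}[Exact regret exponent for power discounts]\label{thR}
Let $\g_k=k^{-p}$ with $p>1$, and let $\sigma$ be the unique solution in $(0,1)$ of
\begin{equation}\label{sigma}
 \int_0^1\frac{(1-s)^{\sigma-1}}{(1+s)^p}\,ds=\frac1{p-\sigma}.
\end{equation}
\begin{itemize}
\item[(i)] There is a constant $C_p$ such that, in every known world with a best vertex within distance $D\ge1$ of the origin, every $\g$-optimal policy has $R_m\le C_pD^{1-\sigma}m^\sigma$ for all $m$.
\item[(ii)] In some known world on $\Z$ with a best vertex, every $\g$-optimal policy has $R_m\sim c\,m^\sigma$ with $c>0$.
\end{itemize}
\end{theorem}

The solution exists and is unique because the left side of (\ref{sigma}) decreases from $\infty$ to $(1-2^{1-p})/(p-1)$, while the right side increases to $1/(p-1)$. For $p=2$ the left side equals $\sum_{n\ge0}(n+1)2^{-n-2}/(n+\sigma)$, which gives $\sigma\approx0.599$.

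The proof reads (\ref{L2}) as the generator of a fair random walk. The option of turning back makes cumulative regret superharmonic for this walk. The standard gambler's ruin argument then limits its growth.

\paradot{Proof}
Put $f_b(x):=(x+b)_+^\sigma$. We first find an integer $B\geq1$ such that
\begin{equation}\label{sign}
 \cL f_B(k)<0<\cL f_{-B}(k)\qquad\mbox{for all large }k .
\end{equation}
Let $\phi(s):=(1+s)^{\sigma-1}-(1-s)^{\sigma-1}$, with the second term omitted for $s\geq1$. This function is negative on $(0,1)$ and positive on $(1,\infty)$. Equation (\ref{sigma}) says that $\int_0^\infty(1+s)^{-p}\phi(s)\,ds=0$. Hence
\[
 I:=\int_0^\infty\frac{\phi(s)\,ds}{(1+s)^{p+1}}
 =\int_0^\infty\Big(\frac1{1+s}-\frac12\Big)\frac{\phi(s)\,ds}{(1+s)^{p}}<0 .
\]
Also $I':=\int_0^\infty(1+s)^{-p-1}|\phi(s)|\,ds$ is finite. Fix $b$, put $\kappa:=k+b$, and let $\theta(s)$ be the fractional part of $\kappa s$. From (\ref{L1}), the substitution $t=\kappa s$, and a Taylor expansion, we get for $k\to\infty$
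\begin{align*}
 \cL f_b(k)&=\int_0^\infty(k+\lfloor t\rfloor)^{-p}\,[f_b'(k+t)-f_b'(k-t)]\,dt\\
 &=\sigma\kappa^{\sigma-p}\int_0^\infty\Big(1+s-\frac{b+\theta(s)}\kappa\Big)^{-p}\phi(s)\,ds\\
 &=p\sigma\kappa^{\sigma-p-1}\,[\,bI+\zeta_k+O(1/\kappa)\,],\qquad|\zeta_k|\le I' .
\end{align*}
So any integer $B>I'/|I|$ satisfies (\ref{sign}). Part (ii) now follows from Lemma \ref{lemOne}.

For (i) we may assume that $D$ is an integer. Define $u_n:=\rho^*-r_n$ for $n\ge1$, $u_n:=1$ for $-D<n\le0$, and $u_n:=0$ for $n\le-D$. The function $S(n):=\sum_{j<n}u_j$ is nonnegative and nondecreasing, and $S(m+1)=D+R_m$. An agent that turns back in cycle $k$, and continues from the origin to the best vertex, loses at most $u_{k-1-i}$ in cycle $k+i$. Optimality therefore gives $\cL S(k)\le0$ for all $k\ge1$.

Put $f:=f_{-B}$. Choose $k_0\ge B$ such that (\ref{sign}) holds for $k\geq k_0$, and let $k_1:=4k_0D$. For $m<k_1$ we have $R_m\le m\le k_1^{1-\sigma}m^\sigma$, so assume $m\ge k_1$.

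Start a Markov chain at $k_1$ that jumps from $k$ to each of $k\pm(i+1)$ with probability $\delta_{k+i}/(2\g_k)$, for $i\ge0$. Stop it when it leaves $[k_0,m]$, which happens a.s. Let $X$ be the exit point and $P:=\P(X>m)$. Given $X>m$, we have $X=n+1$ with probability $\delta_n/\g_m$ for $n\ge m$, whatever the preceding state. This distribution has mean $m+h_m$.

By (\ref{L2}), $S$ is a nonnegative supermartingale along the stopped chain, and $f$ is a submartingale dominated by the integrable variable $f(m)+f(X)$. Optional stopping and Jensen's inequality give
\[
 P\,S(m+1)\le S(k_1)\le D+k_1,\qquad f(k_1)\le f(k_0)+P\,(m+h_m)^\sigma .
\]
Since $f(k_1)-f(k_0)\ge(3^\sigma-1)D^\sigma$ and $h_m\le1+m/(p-1)$, we conclude that
\[
 R_m\le\frac{(1+4k_0)D\,(m+h_m)^\sigma}{(3^\sigma-1)D^\sigma}\le C_pD^{1-\sigma}m^\sigma .
\]
\qed

\section{Discussion}

We determined the monotone discounts for which maximizing discounted reward also maximizes average reward in all reversible worlds. There are exactly two ways to fail. A discount that decays too fast lets the agent be lured away. A discount with long, nearly flat stretches lets it spend a constant fraction of its life traveling. Both failures occur on a known line, so noise, learning and the geometry of the graph impose no further condition.

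The results give a behavioral reason for the quadratic discount proposed in \cite{Hut06}. It is average-optimal, whereas discounts with horizon of order $\sqrt k$, or even $k/\ln k$, are not. They also show its cost, since a fully informed quadratic agent can accumulate regret of order $m^{0.599\ldots}$.

Our proofs use that moves are deterministic and that a vertex has the same mean reward on the way back as on the way out. We do not know the corresponding criterion for random transitions. It also remains open whether $k^{-1-\sigma}$-type comparison arguments, or the gambler's ruin argument above, give the exact regret exponent for discounts other than powers.

\end{document}
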